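# The Ceiling of Density-Aware Coreset Selection for Linear Heads on Log-Concave Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—Density-aware coreset selection fills the memory buffer of a continual learner by favouring samples of high probability density. We ask how far this principle can lower the Mean Squared Error (MSE) below that of uniform sampling. We study a linear head on $d$ fixed features with a log-concave density, and allow any label-blind selection weight that is nondecreasing in this density. Suppose that the weight has at most $m$ positive levels and that $\kappa$ candidates are available per stored sample. We prove that the largest possible gain $G$ in leading-order MSE satisfies

$$c\,\min(m,d)^{\exp(-Cd/\log\kappa)}\ \le\ G\ \le\ C\,\min(m,d)^{\exp(-cd/\log\kappa)}$$

for universal constants $c,C>0$. With unlimited levels, the gain therefore stays bounded until $\log\kappa$ reaches order $d/\log\log d$. It can be polynomial from order $d$, and it can remove the dimension from the error from order $d\log d$. In contrast, sampling in proportion to the density, the rule underlying PDAC, gains at most a constant at every pool size. The proofs combine the slicing theorem with new estimates and examples for covariance matrices along chains of convex sets.

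**Index Terms**—Continual Learning, Coreset Selection, Lower Bounds, Log-Concave Measures, Slicing Theorem

## I. Introduction

A continual learner that relies on rehearsal remembers an old task through a few stored samples. Choosing them by bi-level optimization is expensive, which makes rules that score each sample separately attractive.

Gao et al. [1] proposed the probability density as such a score. From an upper bound on the variance of a buffer-trained model, they concluded that selection should favour dense regions. Their method, PDAC, samples in proportion to an estimated density. Their analysis leaves two questions open. How much can this rule gain over uniform sampling? How much more could a better weight gain while following the same principle?

We answer both for a linear head on fixed, log-concave features, with weights that ignore the labels. Log-concavity rules out isolated spikes of density, which could otherwise mark any desired set of points as the ones to keep.

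For Gaussian features, favouring dense points shrinks the covariance of the buffer and cannot help. One might expect the same for all log-concave laws, up to a constant. This is true for each single density threshold. It fails when many thresholds are mixed, because different level sets of the density can be long in different directions. Mixing them can gain a factor of order $d$, but only with a very large pool of candidates.

Our contributions are the following.

- **A lower bound on the error.** In this setting, no density-prioritized rule gains more than $C\min(m,d)^{\exp(-cd/\log\kappa)}$ (Theorem IV.2). Under Gaussian label noise, the bound applies to every learner and every buffer size.
- **A matching construction.** Some log-concave law and some such rule attain this bound, up to the values of the universal constants (Theorem V.1).
- **The position of proportional sampling.** It gains $O(1)$ on log-concave features (Theorem IV.1), so a better weight can improve on it by a factor of order $d$. If only convex level sets are assumed, it can gain order $d$ itself (Corollary V.2).

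## II. Related Works

### A. Limits of Sample Selection

Sorscher et al. [2] found that easy examples can be preferable when data are scarce. Ayed and Hayou [3] proved inconsistency results for score-based pruning. Kolossov et al. [4] derived asymptotic risks and optimal rules for selection without labels, and Dobriban and Liu [5] computed sampling risks for elliptical designs. Medvedev et al. [6] optimized training proportions over mixture components. To our knowledge, the largest gain available to density-prioritized rules has not been determined for log-concave features.

### B. Covariances of Nested Convex Sets

The closest result concerns two convex bodies $K\subset K'\subset\mathbb R^d$. The inequality $\det\operatorname{Cov}(K)\le C^d\det\operatorname{Cov}(K')$ is equivalent to Bourgain's slicing conjecture. This was observed by Meckes and by Dadush and Vempala, and is recorded by Rademacher [7]. Klartag and Lehec [8] proved the conjecture using a bound of Guan. Theorem IV.1(a) is a functional form of this inequality, and we claim little novelty for it.

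Giannopoulos and Pafis [9] compare covariance determinants through relative entropy. Brazitikos and Pandis [10] count the large covariance eigenvalues of an exponential tilt. Our Lemma A.1 is an estimate of the same kind. All of these results compare two measures, whereas Theorems IV.2 and V.1 treat mixtures along a whole chain, for which the constant bound fails.

We also borrow several ideas. The transport step in Lemma A.1 goes back to Talagrand [11] and Cordero-Erausquin [12]. The second case of Theorem IV.2 is modelled on Gehring's lemma [13], and the profile in Lemma A.4 is the usual power weight from that theory. Realizing nested convex sets as level sets of a convex function is classical [14].

## III. Problem Formulation

Features $x\in\mathbb R^d$ have density $p$. Put $\phi(x)=(1,x)$ and $D=d+1$. Labels follow $y=f^*(x)+\text{noise}$, where $f^*=\theta^\top\phi$ and the noise is independent $\mathcal N(0,\sigma^2)$. As in [1], a model $\hat f$ trained on a buffer of $N$ samples is judged by its distance to the Bayes predictor,

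$$\mathcal R=\mathbb E\,\mathbb E_{x\sim p}\,\|\hat f(x)-f^*(x)\|^2 .$$

For a buffer with feature density $q$, define

$$M_q=\mathbb E_q[\phi\phi^\top],\qquad \rho(p,q)=\operatorname{tr}(M_pM_q^{-1}),\qquad \operatorname{gain}(p,q)=\frac{\rho(p,p)}{\rho(p,q)}=\frac{D}{\rho(p,q)} .$$

The last two quantities are affinely invariant. We may therefore take $p$ isotropic, so that $M_p=I$. Since $(M_q)_{11}=1$, we have $\rho\ge1$ and $\operatorname{gain}\le D$.

We call $q$ **density-prioritized** if $q(x)=w(p(x))\,p(x)$ for a nondecreasing $w\ge0$. It has at most $m$ **levels** if $w$ takes at most $m$ positive values, where $m=\infty$ means no restriction. Its **oversampling ratio** is at most $\kappa$ if $w\le\kappa$. In that case rejection sampling draws from $q$ after inspecting $\kappa$ candidates on average.

**Table I: Symbols**

| Symbol | Description |
|---|---|
| $p,\ q$ | Feature densities of the task and of the buffer |
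| $m,\ m_*$ | Number of levels, and $m_*=\min(m,d)$ |
| $\kappa\in(1,\infty)$ | Bound on the oversampling ratio |
| $G(d,m,\kappa)$ | Supremum of the gain over log-concave $p$ and density-prioritized $q$ with these parameters |
| $c,\ C$ | Positive universal constants, which may change between lines |

The next proposition connects $\rho$ to the MSE. Its first two parts follow standard arguments; compare [15]. All proofs appear in the Appendix.

**Proposition III.1.** *Let $p$ be log-concave.*

*(a) Select $N$ distinct members of a pool of $n$ independent draws from $p$, without using labels. Let $q$ be the density of a random buffer element. Then $q\le(n/N)p$, and every learner satisfies*

$$\sup_\theta\mathcal R\ \ge\ \sigma^2\rho(p,q)/N .$$

*The density $q$ is density-prioritized if the rule keeps the $N$ densest points, with random tie-breaking. The same holds if it samples without replacement using positive weights that are nondecreasing in the density.*

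*(b) Fix $q\le\kappa p$. For least squares on $N$ independent draws from $q$, the MSE given the features is $(1+o(1))\sigma^2\rho(p,q)/N$ almost surely as $N\to\infty$.*

*(c) Suppose instead that the labels are binary, with log-odds $\theta^\top\phi$ satisfying $\mathbb E_p(\theta^\top\phi)^2\le S^2$. Train a softmax head by cross-entropy on independent draws from $q\le\kappa p$. Measure its error by the mean of the limit law of $N\,\mathbb E_{x\sim p}\|\hat f(x)-f^*(x)\|^2$. Then its gain over uniform sampling is at most $C_S\operatorname{gain}(p,q)$, where $C_S$ depends only on $S$. At $\theta=0$ it equals $\operatorname{gain}(p,q)$.*

*If selection is instead proportional to the joint density $p(x,y)$, the fitted parameter converges to $2\theta$. After it is halved, the gain is at most $C_S\operatorname{gain}(p,\,p^2/\!\int p^2)$.*

## IV. The Limits of Data Density in Sample Selection

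### A. Sampling in Proportion to the Density

**Theorem IV.1.** *Let $p$ be log-concave.*

*(a) If $q$ is density-prioritized and log-concave, then $\operatorname{gain}(p,q)\le C$. This includes $q\propto p^{1+\gamma}$ for every $\gamma\ge0$, and every hard density threshold.*

*(b) Let $\hat p$ be a sum of $L$ log-concave functions and let $q\propto\hat p\,p$. If $q\le e^dp$, then $\operatorname{gain}(p,q)\le CL$.*

**Remark.** Part (a) with $\gamma=1$ is proportional sampling with the exact density. In the two-class model of Proposition III.1(c), it also covers the joint-density rule of [1]. Part (b) covers a fixed Gaussian mixture score on any affine projection of the features, however poorly the mixture fits.

### B. Arbitrary Density Priorities

A general weight mixes many thresholds, so $q$ need not be log-concave. Our main lower bound on the error covers all such weights.

**Theorem IV.2.** *Let $p$ be log-concave. Let $q$ be density-prioritized, with at most $m$ levels and oversampling ratio at most $\kappa$. Then*

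$$\operatorname{gain}(p,q)\ \le\ C\,m_*^{\exp(-cd/\log\kappa)} .$$

Together with Proposition III.1(a), this gives a first conclusion.

**(C1) For log-concave features and Gaussian noise, every learner on a density-prioritized buffer has worst-case MSE at least $c\sigma^2d/N$, unless $n/N>\exp(cd/\log\log d)$.** Here $d\ge3$.

**Remark.** The limited pool alone does not force this. Let $p(x)\propto e^{-\|x\|_1}$ and keep the points with $\|x\|_\infty\ge r$, where $0<r\le d$. Then $q\le e^rp$, and $\mathbb E_qx_i^2\ge r^2/d$ by symmetry, so the gain is at least $r^2/(3d)$. At the oversampling ratio in (C1), this low-density rule gains order $d/(\log\log d)^2$.

## V. Density-Aware Selection That Reaches the Ceiling

### A. Mixing Many Priority Levels

**Theorem V.1.** *For all $d$, $m$ and $\kappa>1$, there are a log-concave $p$ and a density-prioritized $q$, with at most $m$ levels and oversampling ratio at most $\kappa$, such that*

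$$\operatorname{gain}(p,q)\ \ge\ c\,m_*^{\exp(-Cd/\log\kappa)} .$$

The level sets of $p$ are intersections of cross-polytopes. In each level set, typical points are unusually large on one block of coordinates, and this block moves as the level changes. A power-law profile around the block keeps the cost of each move small in terms of volume. When the pool is small, separate groups of coordinates use separate ranges of the profile, so that they share this cost.

### B. Thresholds for the Pool Size

Theorems IV.2 and V.1 immediately give the following.

**Corollary V.1.** *For every $m$, $\sup_\kappa G(d,m,\kappa)$ is of order $\min(m,d)$. For $G=G(d,\infty,\kappa)$ as $d\to\infty$:*

1. *$G\le C$ if $\log\kappa\le cd/\log\log d$, whereas $G\ge c\,e^{\sqrt{\log d}}$ if $\log\kappa\ge Cd/\log\log d$;*
2. *$G=d^{\Omega(1)}$ if and only if $\log\kappa=\Omega(d)$;*
3. *$G=\Omega(d)$ if and only if $\log\kappa=\Omega(d\log d)$.*

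This gives a second conclusion.

**(C2) On some log-concave laws, a density-prioritized rule has leading-order MSE $O(\sigma^2/N)$, while proportional sampling has MSE $\Omega(\sigma^2d/N)$. The oversampling ratio needed for such a dimension-free error is $d^{\Theta(d)}$.**

The construction also shows that Theorem IV.1 needs more than unimodality.

**Corollary V.2.** *For every $d$ there is a density $p$ with convex superlevel sets such that $\operatorname{gain}(p,\,p^2/\!\int p^2)\ge cd$.*

## VI. Conclusion and Future Works

For a linear head on log-concave features, we have found how the best gain of label-blind density prioritization depends on the dimension, the number of levels and the pool size. Proportional sampling gains a constant at most. Other weights can do much better, but only with nearly exponential or larger pools.

The constants inside our two exponents differ, so the exact exponent at $\log\kappa=\Theta(d)$ remains open. Our extremal rule needs the exact density. We also do not treat feature learning, multimodal features or general label-dependent scores. In particular, the results do not contradict the experiments in [1].

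# Appendix

We use the following facts about a log-concave random vector $X\in\mathbb R^j$ with differential entropy $h(X)$.

- Marginals and independent sums of log-concave vectors are log-concave [16].
- **Borell's lemma** [16]. Every affine function $\ell$ with $\mathbb E\ell(X)^2=1$ satisfies $\mathbb Ee^{c|\ell(X)|}\le2$.
- **Slicing theorem** [8, Eqs. (3) and (6)]. We have $h(X)\ge\frac12\log\det\operatorname{Cov}(X)-Cj$.

Auxiliary letters are local to each proof.

## Proof of Proposition III.1

(a) Let $\pi(x)$ be the probability that index $i$ is selected given $x_i=x$, averaged over $i$. Then $q=(n/N)\pi p$. For both named rules, $\pi$ is a nondecreasing function of $p(x)$. Indeed, weighted sampling without replacement keeps the $N$ largest weights after each is divided by an independent exponential variable.

Under the prior $\theta\sim\mathcal N(0,\lambda I)$, the Bayes risk is

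$$\mathbb E\operatorname{tr}\Big[M_p\Big(\sigma^{-2}\sum_{\text{buffer}}\phi\phi^\top+\lambda^{-1}I\Big)^{-1}\Big]\ \ge\ \operatorname{tr}\big[M_p(\sigma^{-2}NM_q+\lambda^{-1}I)^{-1}\big],$$

by Jensen's inequality. Now let $\lambda\to\infty$.

(b) The conditional MSE is $\sigma^2\operatorname{tr}[M_p(\sum\phi\phi^\top)^{-1}]$. Apply the law of large numbers.

(c) Let $\eta(x)=\mathbb P(y=1\mid x)$, $v=\eta(1-\eta)$ and $H=\mathbb E_p[v^2\phi\phi^\top]$. The maximum likelihood estimator is asymptotically normal with covariance $\mathbb E_q[v\phi\phi^\top]^{-1}/N$ [17, Ch. 5]. Hence the mean of the limit law is

$$2\operatorname{tr}\big(H\,\mathbb E_q[v\phi\phi^\top]^{-1}\big).$$

This equals $\rho(p,q)/2$ when $\theta=0$, and it is at most $2D$ when $q=p$.

For affine $\ell$, Borell's lemma and the Cauchy–Schwarz and Chebyshev inequalities give

$$\mathbb E_p\big[\ell^2\mathbf 1\{|\theta^\top\phi|>t\}\big]\le C(S/t)\,\mathbb E_p\ell^2 .$$

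Taking $t=2CS+1$ shows that $H\succeq c_SM_p$. Since $v\le1$, the mean is at least $c_S\rho(p,q)$.

Under the joint rule, the buffer law is proportional to $p(x,y)^2$. Its log-odds are $2\theta^\top\phi$. Its feature density is proportional to $p^2(\eta^2+(1-\eta)^2)$, and so is at most $2p^2/\!\int p^2$. Halving the estimator divides its covariance by four, and the same argument applies. $\square$

## Relevant Lemmas and Proofs

**Lemma A.1.** *Let $p,q$ be log-concave, and let $s_1\ge\dots\ge s_D$ be the square roots of the eigenvalues of $M_p^{-1}M_q$. For a universal $C_0\ge1$ and every $k\le D$,*

$$\sum_{i\le k}s_i\le C_0\big(k+\mathrm{KL}(q\|p)\big).$$

*If $q$ is also density-prioritized, then $\sum_{i\le D}s_i\le CD$.*

*Proof.* Take $X\sim p$ isotropic. Rotate so that $Y\sim q$ has mean $b$ and covariance $\operatorname{diag}(\sigma_i^2)$, with $\sigma_1\ge\dots\ge\sigma_d$. Assume that $r=\mathrm{KL}(q\|p)$ is finite. The triangle inequality for the sum of the $k$ largest singular values gives

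$$\sum_{i\le k}s_i\le1+|b|+\sum_{i\le\min(k,d)}\sigma_i .$$

For a unit vector $e$, the variational formula for relative entropy gives $c\langle b,e\rangle\le r+\log\mathbb E\exp(c\langle X,e\rangle)$. So $|b|\le C(1+r)$ by Borell's lemma.

Add independent standard Gaussian vectors to $X$ and $Y$. The results $X',Y'$ have smooth, positive, log-concave densities, and their relative entropy $r'$ is at most $r$. Let $f$ be the density of $X'$. Let $\Phi$ be the Knothe map from $X'$ to $Y'$, that is, the smooth triangular map that matches successive conditional distribution functions. Then

$$\delta_i:=\mathbb E\log\partial_i\Phi_i(X')=h(Y'_i\mid Y'_{<i})-h(X'_i\mid X'_{<i}).$$

For $0<u<1$, the map $\Phi_u=(1-u)\,\mathrm{id}+u\Phi$ is injective. Therefore $\mathbb E[f(\Phi_u(X'))\det\nabla\Phi_u(X')/f(X')]\le1$. Apply Jensen's inequality, the concavity of $\log f$ and the convexity of $t\mapsto\log(1-u+ue^t)$ to obtain

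$$\sum_i\log(1-u+ue^{\delta_i})\le u\,\mathbb E[\log f(X')-\log f(Y')]=u\Big(r'+\sum_i\delta_i\Big).$$

Dividing by $u$ and letting $u\to0$ gives $\sum_i(e^{\delta_i}-1-\delta_i)\le r$. Each term is nonnegative, and $e^\delta\ge2\delta$. Hence $\sum_{i\le k}e^{\delta_i}\le2(k+r)$ for $k\le d$.

Apply the slicing theorem to $Y'_{\le j}$ and the Gaussian maximum entropy bound to $X'_{\le j}$. This gives $\sum_{i\le j}\delta_i\ge\sum_{i\le j}\log(c\sigma_i)$ for every $j$. Consequently

$$\sum_{i\le k}e^{\delta_i}\ge\sum_{i\le k}c\sigma_i\big(1+\delta_i-\log(c\sigma_i)\big)\ge c\sum_{i\le k}\sigma_i ,$$

where the last step is Abel summation. This proves the first claim.

If $q$ is density-prioritized, Chebyshev's association inequality gives $\mathbb E\log p(Y)\ge\mathbb E\log p(X)=-h(X)$. Take $X,Y$ independent and put $Z=(X+Y)/2$. Then $\mathbb E\log p(Z)\ge-h(X)$ and $h(Z)\ge h(X)-d\log2$, so $\mathrm{KL}(Z\|X)\le d\log2$. The log-concave vector $Z$ has mean $b/2$ and covariance $\operatorname{diag}(1+\sigma_i^2)/4$. The estimates above, applied to $Z$, give $|b|+\sum_i\sigma_i\le Cd$. $\square$

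**Lemma A.2.** *Let $p,q$ be as in Theorem IV.2, with $p$ isotropic, and put $B=2\log\kappa$. For every even $T\ge4\min(m,B+1)$, there are matrices $M_1,\dots,M_T\succ0$ and numbers $0\le c_1\le\dots\le c_T=B$ with the following properties, where $r(t,u)=c_u-c_t$.*

*(P1) $M_t=I$ for $t>T/2$, and $M_q\preceq C\bar M$, where $\bar M=T^{-1}\sum_tM_t$.*

*(P2) $\operatorname{tr}M_t^{1/2}\le CD$.*

*(P3) For $t\le u$ and every $k$, the square roots of the $k$ largest eigenvalues of $M_u^{-1}M_t$ sum to at most $C_0(k+r(t,u))$.*

*Proof.* For $0\le a<\kappa$, let $K_a=\{p>0,\ w(p)>a\}$. These are nested convex superlevel sets of $p$, and at most $m$ distinct ones are nonempty. Let $P_a$ be the probability of $K_a$, and let $p_a$ be $p$ conditioned on $K_a$. Then $q=\int P_a\,p_a\,da$ and $\int P_a\,da=1$.

If $0<P_a<\kappa^{-2}$, Lemma A.1 with $k=1$ gives

$$P_aM_{p_a}\preceq CP_a(1+\log(1/P_a))^2I\preceq C\sqrt{P_a}\,I\preceq(C/\kappa)I .$$

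Such sets therefore contribute at most $CI$ to $M_q$.

Group the other sets by $\lfloor\log(1/P_a)\rfloor$, and replace each by the union of its group. Each $p_a$ is at most $e$ times its replacement. At most $\min(m,B+1)$ sets remain, with weights $\nu_j$ of total at most one.

List these sets in increasing order, repeating the $j$th one $\lceil\nu_jT/4\rceil$ times. This uses at most $T/2$ places. Fill the rest with $\mathbb R^d$. Let $M_t$ be the conditional moment matrix of the $t$th set, and let $c_t$ be $B$ plus the logarithm of its probability. Then (P1) holds. The relative entropy of the $t$th conditional law with respect to the $u$th is $r(t,u)$, so Lemma A.1 gives (P2) and (P3). $\square$

The next two lemmas serve the construction. Let $E_0,E_1,\dots$ be independent standard exponential variables. Call vectors $a^1,\dots,a^L\in(0,\infty)^d$ **admissible** if, for each $s$, with probability at least $1/2$,

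$$\sum_{i=1}^dE_i\Big(\frac{a_i^s}{a_i^t}-1\Big)\le0\qquad\text{for all }t>s. \tag{1}$$

**Lemma A.3.** *Let $a^1,\dots,a^L$ be admissible and let $\nu$ be a probability vector. There are a log-concave $p$ and a density-prioritized $q$, with at most $L$ levels and oversampling ratio at most $4e\prod_i(a_i^L/a_i^1)$, such that*

$$\rho(p,q)\le1+C\sum_{i=1}^d\frac{(a_i^L)^2}{\sum_s\nu_s(a_i^s)^2}. \tag{2}$$

*Proof.* Let $O_s=\{x:\sum_i|x_i|/a_i^s\le1\}$. A uniform point of $O_s$ has $|x_i|=a_i^sE_i/(E_0+\dots+E_d)$. By (1), it lies in all later $O_t$ with probability at least $1/2$. Put $\vartheta=2^{-1/(Ld)}$ and

$$K_s=\vartheta^{L-s}\bigcap_{t\ge s}O_t .$$

Then $K_s\subset O_s$ and $|K_s|\ge|O_s|/4$. Also $K_s\subset\vartheta K_t$ for $s<t$.

For a uniform point of $O_s$, the variable $|x_i|/a_i^s$ is $\mathrm{Beta}(1,d)$. For a uniform point of $K_s$, its density is therefore at most $4d$. It follows that

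$$\mathbb E_{K_s}x_i^2\ge\frac{(a_i^s)^2}{48d^2},\qquad \mathbb E_{K_L}x_i^2\le\frac{2(a_i^L)^2}{d^2}. \tag{3}$$

Let $\|\cdot\|_s$ be the norm with unit ball $K_s$. Define the convex function

$$V(x)=\max\Big\{0,\ \max_s\,v_s\frac{\|x\|_s-\vartheta}{1-\vartheta}\Big\},$$

choosing $0<v_1<v_2<\cdots$ so that the terms before the $s$th are at most $v_s$ on $K_s$. The terms after the $s$th are nonpositive on $K_s$. The $s$th term is at most $v_s$ exactly on $K_s$. Thus $\{V\le v_s\}=K_s$.

Take $p\propto e^{-V/v_L}\mathbf 1_{K_L}$. It is log-concave, it varies by a factor of at most $e$ on $K_L$, and every $K_s$ is one of its superlevel sets. So $q=\sum_s\nu_s\,p(\cdot\mid K_s)$ is density-prioritized with at most $L$ levels. Its weight is at most $e|K_L|/|K_1|\le4e|O_L|/|O_1|$.

Both densities are invariant under sign changes of the coordinates, so $M_p$ and $M_q$ are diagonal. Now (2) follows from (3). $\square$

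Fix $\delta=1/1800$. We use parameters $(R,\varepsilon)$ of two types, each with an exponent $\alpha$:

$$R=1,\ \ 0<\varepsilon\le\tfrac14,\ \ \alpha=1-2\varepsilon;\qquad\text{or}\qquad R\in\{2,3,\dots\},\ \ \varepsilon=\tfrac14,\ \ \alpha=\tfrac12\,4^{-R}. \tag{4}$$

**Lemma A.4.** *Assume (4), and let $k\ge R$ and $\mu\ge1$ be integers. There are vectors $f^1,\dots,f^\mu\in[1,\infty)^{Rk\mu}$ such that:*

*(i) $\sum_i(f_i^s-1)\le3\delta k\mu$ for each $s$;*

*(ii) $\mu^{-1}\sum_s(f_i^s)^2\ge c\mu^\alpha$ for each $i$;*

*(iii) for each $s$, with probability at least $0.9$,*

$$\sum_iE_i(f_i^s/f_i^t-1)\le17k(t-s)/\varepsilon\qquad\text{for all }t>s.$$

*Proof.* Put $v=\varepsilon\delta\mu$ and define the nonincreasing profile

$$u(0)=(1-\varepsilon)\log_+(\delta\mu),\qquad u(l)=(1-\varepsilon)\log_+(v/l)\quad(l\ge1).$$

Cut it at the heights $h_0=0$ and $h_g=4^{g-R}u(0)$, for $1\le g\le R$. This gives the layers

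$$u_g=\min\{(u-h_{g-1})_+,\ h_g-h_{g-1}\},$$

which are nonincreasing and sum to $u$. Split the coordinates into blocks of size $k$, indexed by $(j,g)\in\mathbb Z_\mu\times\{1,\dots,R\}$. On block $(j,g)$ set $f_i^s=\exp u_g(|j-s|)$, where $|\cdot|$ is cyclic distance. We will repeatedly use

$$\sum_g(e^{x_g}-1)\le e^{\sum_gx_g}-1\qquad(x_g\ge0). \tag{5}$$

(i) By (5), the sum is at most $k\big(\delta\mu+2\sum_{1\le l\le v}(v/l)^{1-\varepsilon}\big)\le k(\delta\mu+2v/\varepsilon)=3\delta k\mu$.

(ii) If $R=1$, the term $s=j$ alone contributes at least $\delta^2\mu^{1-2\varepsilon}$ to the average. If $R\ge2$, at least $ve^{-4h_g/3}$ values of $s$ satisfy $u(|j-s|)\ge h_g$. For each of them, $u_g(|j-s|)\ge3h_g/4$. The average is thus at least $(\delta/4)e^{h_g/6}\ge(\delta/4)(\delta\mu)^\alpha$.

(iii) Write $\tau=t-s$ and $\Delta_i=\log(f_i^s/f_i^t)$. The blocks with $j=t$ contribute at most zero.

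Consider the $R$ blocks with $j=s$. By Chebyshev's inequality, each has $\sum E_i\le5k$, except with total probability $R/(16k)\le1/16$. Since $e^{u(0)-u(l)}\le l/\varepsilon$ for $l\ge1$, inequality (5) bounds their contribution by $5k\tau/\varepsilon$, for all $t$ at once.

It remains to treat the blocks with $j\notin\{s,t\}$. From now on, sums run over these blocks. By cyclic symmetry, $\sum_i\Delta_i=0$. Put $z_i=e^{\Delta_i}-1$ and $y_i=e^{|\Delta_i|}-1$, so that

$$|z_i|\le y_i,\qquad z_i-\Delta_i\le\min(y_i,y_i^2).$$

Fix $j$ and let $l=\min(|j-s|,|j-t|)\ge1$. The $R$ layers at position $j$ all change in the same direction. By (5), their values $y_{j,g}$ satisfy

$$\sum_gy_{j,g}\le(1+\tau/l)^{1-\varepsilon}-1\le\min\{(\tau/l)^{1-\varepsilon},\ \tau/l\}.$$

Each $l$ arises from at most four positions $j$. Hence $y_i\le\tau^{1-\varepsilon}$, and

$$\sum_i\min(y_i,y_i^2)\le4k\Big(\sum_{l\le\tau}(\tau/l)^{1-\varepsilon}+\sum_{l>\tau}(\tau/l)^2\Big)\le5k\tau/\varepsilon .$$

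Take $\lambda=\tau^{\varepsilon-1}/2$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$,

$$\log\mathbb Ee^{\lambda\sum_iE_iz_i}\le\lambda\sum_iz_i+\lambda^2\sum_iy_i^2\le\tfrac32\lambda\sum_i\min(y_i,y_i^2)\le8\lambda k\tau/\varepsilon .$$

Using $\tau^\varepsilon/\varepsilon\ge4+\log\tau$, we get

$$\mathbb P\Big(\sum_iE_iz_i>12k\tau/\varepsilon\Big)\le e^{-2\tau^\varepsilon/\varepsilon}\le e^{-8}\tau^{-2}.$$

The total failure probability is at most $1/16+e^{-8}\pi^2/6<0.1$. $\square$

## Proof of Theorem IV.1

Take $p$ isotropic. Jensen's inequality gives $\operatorname{gain}(p,q)\le(\operatorname{tr}M_q^{1/2}/D)^2$, so (a) follows from Lemma A.1.

For (b), we may assume $L\le D$. Write $q=\sum_l\nu_lq_l$ with log-concave densities $q_l$, omitting zero terms. Then $\mathrm{KL}(q_l\|p)\le d+\log(1/\nu_l)$. The map $M\mapsto\operatorname{tr}M^{1/2}$ is subadditive on positive semidefinite matrices, so Lemma A.1 gives

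$$\operatorname{tr}M_q^{1/2}\le C\sum_l\sqrt{\nu_l}\,\big(D+\log(1/\nu_l)\big)\le C(D\sqrt L+L)\le CD\sqrt L .\qquad\square$$

## Proof of Theorem IV.2

Take $p$ isotropic, apply Lemma A.2 and put $\beta=B/D$. By (P1), it suffices to bound $D/\operatorname{tr}\bar M^{-1}$. Set $C_1=4C_0^2$ and $\Lambda=eC_1$. Fix an even integer $b\ge\Lambda^3$, and let $\beta_0=1/(16C_0b)$.

### Case 1: $\beta\le\beta_0$

We find a subspace of dimension at least $D/2$ on which $\bar M$ has small trace.

*Step 1: one comparison.* Let $t\le u$. By (P3), at most $r(t,u)$ eigenvalues of $M_u^{-1/2}M_tM_u^{-1/2}$ exceed $C_1$, and their square roots sum to at most $2C_0r(t,u)$. Split off their eigenspaces and use $\log(1+s^2)\le s$. This gives $Z_{t,u}\succeq0$ with

$$M_t\preceq C_1M_u+Z_{t,u},\qquad\operatorname{rank}Z_{t,u}\le r(t,u),\qquad\log\det(I+M_u^{-1}Z_{t,u})\le2C_0r(t,u). \tag{6}$$

*Step 2: one grid.* Let $T=b^h$ be the smallest power of $b$ allowed in Lemma A.2. Since $B\le D$, we have $T\le Cm_*$. Let $\mathcal T_j$ consist of the multiples of $b^{h-j}$ in $[1,T]$, and let $t(j)$ be the first element of $\mathcal T_j$ that is at least $t$. Define

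$$J_0=I,\qquad J_j=J_{j-1}+C_1^{-j}\sum_{t\in\mathcal T_j}Z_{t,\,t(j-1)} .$$

By induction, $M_t\preceq C_1^jJ_j$ for all $t\in\mathcal T_j$.

For $Z\succeq0$, the increment $\log\det(J+Z)-\log\det J$ decreases as $J$ grows. Adding the terms one at a time and using (6), we obtain

$$\log\det J_j-\log\det J_{j-1}\le2C_0\sum_{t\in\mathcal T_j}r(t,t(j-1))\le2C_0bB .$$

Since $J_j\succeq I$, at most $2C_0bB$ eigenvalues of $J_j$ exceed $e^j$. So there is a subspace $F_j$ of codimension at most $2C_0bB$ on which $M_t\preceq\Lambda^jI$, as quadratic forms, for all $t\in\mathcal T_j$. This codimension bound does not depend on $j$.

*Step 3: several grids.* Let $R+1=\lfloor1/(4C_0b\beta)\rfloor$, so that $R\ge c/\beta$. Put $j_i=\lceil h2^{i-R}\rceil$ for $0\le i\le R$. Then $j_R=h$ and $j_{i+1}\le2j_i$. The subspace $F=\bigcap_iF_{j_i}$ has dimension at least $D/2$.

Write $M|_F$ for the compression of $M$ to $F$. By (6), for every $t$, at most $r(t,t(j_i))$ eigenvalues of $M_t|_F$ exceed $C_1\Lambda^{j_i}$. For $i=R$ there are none, since $t(h)=t$. Therefore

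$$\operatorname{tr}(M_t|_F)\le C_1\Lambda^{j_0}D+C_1\sum_{j\in\{j_0,\dots,j_R\}}\Lambda^{2j}\,r(t,t(j)).$$

The numbers $c_t$ are nondecreasing and lie in $[0,B]$, so $T^{-1}\sum_tr(t,t(j))\le Bb^{-j}$. Since $b\ge\Lambda^3$, averaging over $t$ gives

$$\operatorname{tr}(\bar M|_F)\le C(\Lambda^{j_0}D+B)\le CD\,T^{2^{-R}} .$$

Finally,

$$\operatorname{tr}\bar M^{-1}\ge\operatorname{tr}(\bar M|_F)^{-1}\ge\frac{(\dim F)^2}{\operatorname{tr}(\bar M|_F)} .$$

Thus the gain is at most $Cm_*^{2^{-R}}$, with $R\ge cd/\log\kappa$.

### Case 2: $\beta>\beta_0$

We bound $\det\bar M$, which suffices because $D/\operatorname{tr}\bar M^{-1}\le(\det\bar M)^{1/D}$.

Take the smallest $T$ allowed in Lemma A.2, so that $\min(T,D)\le Cm_*$. Rescale time so that the $T$ matrices occupy consecutive equal subintervals of $(0,1]$. Extend by $M_t=I$ and $c_t=B$ for $t>1$. Then $\int_0^1r(t,t+\ell)\,dt\le\ell B$ for every $\ell\in(0,1]$.

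*Step 1: a choice of coordinates.* For $P\succ0$ and $z\ge1$, define

$$X_t=P^{-1/2}M_tP^{-1/2},\qquad A_t=(I+X_t)^{1/2},\qquad S(P)=\int_0^1\operatorname{tr}(A_t-I)\,dt,$$

$$\Psi(z)=\min_{P\succ0}\big\{\tfrac12\log\det P+zS(P)\big\}.$$

The minimum exists, because $S(P)\ge\frac12\operatorname{tr}(P^{-1/2}-I)$ makes the objective coercive. By (P2), $\Psi(1)\le S(I)\le CD$.

Fix a minimizer $P$ and put $\tau=1/z$. Differentiating the objective along $P^{1/2}e^{2sW}P^{1/2}$, for symmetric $W$, gives

$$\int_0^1H_t\,dt=\tau I,\qquad\text{where } H_t=X_tA_t^{-1}=A_t-A_t^{-1}. \tag{7}$$

Let $\xi_t=\operatorname{tr}(I-A_t^{-1})$ and $\xi=\int_0^1\xi_t\,dt$. Taking traces in (7) gives $S(P)=\tau D-\xi$.

*Step 2: a lower bound on $\xi$.* Let $t\le u$. By the min–max principle, the $i$th largest eigenvalue of $(I+X_u)^{-1}(I+X_t)$ is at most the larger of $1$ and the $i$th largest eigenvalue of $X_u^{-1}X_t$. So (P3) bounds the sum of the $k$ largest singular values of $A_u^{-1}A_t$ by $C(k+r(t,u))$.

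Let $\Pi$ project onto the eigenspaces of $A_t$ with eigenvalue above $2$. Then $\operatorname{rank}\Pi\le2\xi_t$ and $H_t\preceq A_t\Pi+3(I-A_t^{-1})$. Hence, for a universal $C_2\ge1$,

$$\operatorname{tr}(A_u^{-1}H_t)\le C_2\big(\xi_t+r(t,u)\big). \tag{8}$$

Integrate (8) over $0<t\le1$ and $t\le u\le t+\ell$, where

$$\ell=\frac{\tau}{2C_2(1+\beta)}\le\frac12 .$$

The right side integrates to at most $C_2\ell(\xi+\ell B)\le\tau\xi/2+\ell\tau D/2$.

For the left side, let $W_u=\int_{[u-\ell,u]\cap(0,1]}H_t\,dt$. By (7), $W_u\preceq\tau I$, and so

$$\operatorname{tr}(A_u^{-1}W_u)\ge\operatorname{tr}W_u-\tau\xi_u .$$

Since $\xi_u$ is constant for $u>1/2$, we have $\int_0^{1+\ell}\xi_u\,du\le2\xi$. The left side therefore integrates to at least $\ell\tau D-2\tau\xi$. Comparing the two sides gives

$$\xi\ge\ell D/5=\epsilon\tau D,\qquad\text{where }\epsilon=\frac1{10C_2(1+\beta)} .$$

*Step 3: integration in $z$.* The function $\Psi$ is concave, and $S(P)\le(1-\epsilon)D/z$ is a supergradient at $z$. Thus $\Psi(z)\le CD+(1-\epsilon)D\log z$. Every minimizer therefore satisfies

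$$(\det P)^{1/(2D)}\le Cz^{1-\epsilon}. \tag{9}$$

*Step 4: back to $\bar M$.* If $T\le D$, take $z=T$. Then (7) gives $H_t\preceq I$, so $A_t\preceq2I$ and $X_t\preceq2H_t$. Hence $\bar M\preceq2P/T$, and (9) gives $(\det\bar M)^{1/D}\le CT^{1-2\epsilon}$.

If $T>D$, take $z=D$. By (P2), $\operatorname{tr}M_t\le C_3D^2$ for a universal $C_3$. Put $Q=(I+C_3D^2P^{-1})^{1/2}$ and $\bar X=\int_0^1X_t\,dt$. Since $A_t^2\preceq Q^2$, we have $\|Q^{-1}A_t\|\le1$, and so

$$\operatorname{tr}(Q^{-1}\bar X)=\int_0^1\operatorname{tr}(Q^{-1}A_tH_t)\,dt\le\tau D=1 .$$

The arithmetic–geometric mean inequality gives $(\det\bar X)^{1/D}\le(\det Q)^{1/D}/D$. Equivalently,

$$(\det\bar M)^{1/D}\le D^{-1}(\det P)^{1/(2D)}\det(P+C_3D^2I)^{1/(2D)} .$$

Since $H_t\preceq X_t$, identity (7) also gives $P\preceq D\bar M$. So $\operatorname{tr}P\le C_3D^3$, and the last factor above is at most $CD$. By (9), $(\det\bar M)^{1/D}\le CD^{1-\epsilon}$.

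In both situations the gain is at most $Cm_*^{1-\epsilon}$. Since $\beta>\beta_0$, we have $\epsilon\ge c/\beta$, and so $1-\epsilon\le\exp(-cd/\log\kappa)$. $\square$

## Proof of Theorem V.1

For each choice of parameters in (4), we construct a pair $p,q$ with at most $m_*$ levels and

$$\operatorname{gain}(p,q)\ge c\,m_*^\alpha,\qquad\log\sup w\le\frac{C_4d}{R\varepsilon}, \tag{10}$$

where $C_4$ is universal.

This implies the theorem. Put $x=C_4d/\log\kappa$. If $x\le1/4$, take $R=1$ and $\varepsilon=x$, so that $\alpha=1-2x\ge e^{-3x}$. Otherwise take $\varepsilon=1/4$ and $R=\lceil4x\rceil\le8x$, so that $\alpha\ge e^{-2R}\ge e^{-16x}$.

If $m_*<4R^4$, then $m_*^\alpha\le C$, and $q=p$ satisfies (10). From now on assume $m_*\ge4R^4$.

*Step 1: stages.* Put $k=R\lceil d/m_*\rceil$ and $n_0=\lfloor d/(Rk)\rfloor$. Then $n_0\ge2$ and $m_*/(4R^2)\le n_0\le m_*$. In particular, $n_0^\alpha\ge c\,m_*^\alpha$.

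Define $\mu_j=\lfloor n_{j-1}/2\rfloor$ and $n_j=\lceil n_{j-1}/2\rceil$, stopping at the first $J$ with $n_J=1$. Partition the coordinates into sets $I_1,\dots,I_J$ of sizes $Rk\mu_j$ and a remainder $I_{J+1}$. Write $I_{>j}$ for the union of the sets after $I_j$. For $j\le J$,

$$\mu_j\ge cn_02^{-j},\qquad|I_{>j}|\ge Rk\mu_j .$$

Also $|I_j|\le Cd2^{-j}$ for $j\le J+1$, and

$$|I_{J+1}|<2Rk\le4R^2d/m_*\le4d\,m_*^{-\alpha}.$$

The last inequality is clear for $R=1$. For $R\ge2$ it follows from $R^2\le\sqrt{m_*}$ and $\alpha\le1/2$.

*Step 2: the vectors.* Apply Lemma A.4 on each $I_j$ with $\mu=\mu_j$, and call the resulting vectors $f^{j,s}$. Let $b_j=1+2^{j/2}/R$ and $\gamma=1020/(R\varepsilon)$. For $j\le J$, $1\le s\le\mu_j$ and $i\in I_l$, set

$$a_i^{j,s}=\begin{cases}b_l,&l<j,\\[2pt] b_j\,f_i^{j,s},&l=j,\\[2pt] b_l\exp\!\big(-\gamma\,[\,2(l-j)-s/\mu_j\,]\big),&l>j.\end{cases}$$

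The coordinates of later stages start thin and grow steadily, which makes room for the changes on $I_j$. By Lemma A.4(i), there is a universal $C_5$ such that

$$\sum_i(a_i^{j,s}-1)_+\le\sum_l|I_l|(b_l-1)+3\delta b_jk\mu_j\le C_5d/R .$$

Order these vectors lexicographically in $(j,s)$. Append a final vector with all entries equal to $1+300C_5/R$. There are $L=n_0\le m_*$ vectors in total.

*Step 3: admissibility.* Fix $(j,s)$. Each of the following events has probability at least $0.9$:

1. the event of Lemma A.4(iii) on $I_j$;
2. $\sum_{i\in I_j}E_i(f_i^{j,s}-1)\le30\delta k\mu_j$;
3. $\sum_{i=1}^dE_i(a_i^{j,s}-1)_+\le10C_5d/R$;
4. $\sum_{i\in I_{>j}}E_i\ge Rk\mu_j/30$;
5. $\sum_{i=1}^dE_i\ge d/30$.

Events 2 and 3 follow from Markov's inequality. Events 4 and 5 follow from $\mathbb P(E_1+\dots+E_n\le n/30)\le(e/30)^n<0.1$. So all five hold with probability at least $1/2$. Assume that they do.

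Events 3 and 5 give (1) against the final vector. Now consider any other later vector. Put $\omega=(t-s)/\mu_j$ if it is $a^{j,t}$, and $\omega=1$ if it belongs to a later stage.

Coordinates before $I_j$ contribute zero to (1). The later vector is at least $b_j$ on $I_j$. So by events 1 and 2, the coordinates of $I_j$ contribute at most

$$k\mu_j\min\{17\omega/\varepsilon,\ 1/60\}.$$

On $I_{>j}$ every ratio is at most $e^{-\gamma\omega}$. By event 4, these coordinates contribute at most

$$-\frac{Rk\mu_j}{30}(1-e^{-\gamma\omega})\le-\frac{Rk\mu_j}{60}\min\{\gamma\omega,1\}\le-k\mu_j\min\{17\omega/\varepsilon,\ 1/60\}.$$

This proves (1).

*Step 4: the two estimates.* The first vector is at least $e^{-2\gamma l}$ on $I_l$. Lemma A.3 therefore gives

$$\log\sup w\le\log(4e)+300C_5d/R+2\gamma\sum_ll\,|I_l|\le\frac{C_4d}{R\varepsilon}.$$

Give the final vector weight $1/2$. Divide the other half among the stages in proportion to $2^{-j/4}$, and evenly within each stage. By (2) and Lemma A.4(ii),

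$$\rho(p,q)\le1+C|I_{J+1}|+C\sum_{j\le J}\frac{|I_j|\,2^{j/4}}{b_j^2\,\mu_j^\alpha}\le Cd\,m_*^{-\alpha}\Big(1+\sum_{j\ge1}\frac{2^{(\alpha-3/4)j}}{b_j^2}\Big).$$

If $R=1$, then $b_j^2\ge2^j$. If $R\ge2$, then $\alpha\le1/2$. In both cases the series is at most $\sum_j2^{-j/4}$. This proves (10). $\square$

## Proof of Corollary V.2

For bounded $d$, a uniform density on a cube suffices. For large $d$, run the construction above with $m=d$, $R=1$ and $\varepsilon=1/\log d$. The right side of (2) is then at most a universal constant.

Take the sets $K_s$ from Lemma A.3, and replace the last one by $4K_L$. With these sets, define

$$q=\sum_s\nu_s\frac{\mathbf 1_{K_s}}{|K_s|},\qquad p=\frac{\sqrt q}{\int\sqrt q}.$$

The superlevel sets of $p$ are convex, and $q\propto p^2$. We have $\nu_L=1/2$, and $|K_s|\le4^{-d}|K_L|$ for $s<L$. Subadditivity of the square root therefore gives

$$p\le\frac{\mathbf 1_{K_L}}{|K_L|}+2^{-d}\sum_{s<L}\frac{\mathbf 1_{K_s}}{|K_s|}.$$

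Since $|x_i|\le a_i^L$ on the inner sets and $L\le d$,

$$\mathbb E_px_i^2\le(a_i^L)^2\big(32/d^2+d\,2^{-d}\big)\le C(a_i^L)^2/d^2 .$$

The lower bounds in (3) still hold, and both moment matrices are diagonal. So (2) holds for this pair with a larger constant, and $\rho(p,q)\le C$. $\square$
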